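# WHEN DO TWO POPULATIONS HAVE ASYMPTOTICALLY THE SAME STUDENT $t$–STATISTIC?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be arbitrary real random variables, neither almost surely zero. We prove that the laws of the Student $t$–statistics of i.i.d. samples from $X$ and from $Y$ approach each other weakly on $[-\infty,\infty]$, as the sample size tends to infinity through all integers, if and only if the laws of the two random walk paths, each divided by its maximum modulus, approach each other. An equivalent condition is given in terms of two smoothly truncated moments. Neither statistic is assumed to converge or to be stochastically bounded. If the self–normalized sums of one population are stochastically bounded, it suffices to compare their first, second and fourth moments with those of the other. If the sums of $Y$, normed by constants and not centered, are stochastically compact, the condition is that suitably normed sums of $X$ have asymptotically the same law. The theorem of Giné, Götze and Mason is the case of a standard normal $Y$.

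*AMS 2020 subject classifications.* Primary: 60F05, 62E20. Secondary: 60F17, 62E10.

*Key words and phrases:* Student $t$–statistic, self–normalized sums, merging of distributions, stochastic compactness, inverse problems.

## 1. Introduction.

Consider independent copies $X_1,X_2,\dots$ of a real random variable $X$ with $\Pr\{X\ne0\}>0$, and put

$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad U_n=\frac{S_n}{V_n},\qquad T_n=U_n\Big(\frac{n-1}{n-U_n^2}\Big)^{1/2}.\tag{1.1}$$

Thus $T_n$ is Student's statistic. The basic question about $T_n$ under non–normal sampling is which features of the population its law depends on when $n$ is large. Giné, Götze and Mason (1997) found the populations that cannot be told from a centered normal one in this way: they are the centered laws in the domain of attraction of the normal law. We answer the same question with the normal population replaced by an arbitrary one.

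In general $T_n$ has no limit law, so convergence must be replaced by merging. Two tight sequences $\{Z_n\}$ and $\{Z_n'\}$ in a Polish space *merge* if $\mathbf Ef(Z_n)-\mathbf Ef(Z_n')\to0$ for every bounded continuous $f$. We regard $T_n$ and $U_n$ as taking values in the compact space $[-\infty,\infty]$. The *shape* of the random walk is the element

$$W_n(y)=\frac{S_{[ny]}}{\max_{k\le n}|S_k|},\qquad0\le y\le1,\tag{1.2}$$

of the Skorokhod space $D[0,1]$. The sequence $\{W_n\}$ is always tight.

Our main result, Theorem 4.1, is that *for any two populations $X$ and $Y$, the statistics $T_n(X)$ and $T_n(Y)$ merge if and only if the shapes $W_n(X)$ and $W_n(Y)$ merge.* So the one–dimensional laws of $T_n$ lose nothing about the asymptotic law of the walk except its scale.

The theorem also gives an explicit criterion. Let $r(p)$ be the inverse of the increasing function $\varphi(r)=\mathbf E(1-e^{-r^2X^2})$. With $r=r(p)$, define

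$$\alpha(p)=\frac2p\,\mathbf E\big(r^2X^2e^{-r^2X^2}\big),\qquad\beta(p)=\frac2p\,\mathbf E\int_0^{rX}e^{-y^2}dy,\qquad\pi(p)=\frac{(\alpha(p),\beta(p))}{1+|\beta(p)|}.\tag{1.3}$$

One may think of $\alpha(p)\in(0,2)$ as a local index of stability and of $\beta(p)$ as a local drift. Then $T_n(X)$ and $T_n(Y)$ merge if and only if

$$\lim_{\delta\to0}\frac1\delta\int_0^\delta|\pi_X(p)-\pi_Y(p)|\,dp=0.\tag{1.4}$$

More can be said under additional assumptions. If one of the sequences of self–normalized sums is stochastically bounded, merging is equivalent to the merging of the three moments $\mathbf EU_n$, $\mathbf EU_n^2$ and $\mathbf EU_n^4$ (Theorem 4.2). If $S_n(Y)/b_n$ is stochastically compact, it is equivalent to the merging of $S_n(Y)/b_n$ with $S_n(X)/c_n$ for some constants $c_n$ (Theorem 4.3). There is also an exact version, valid for all populations: the three moments, known for all large $n$, determine the law of $X$ up to a positive scale factor (Corollary 4.5). For a normal population this exact question was studied by Bondesson (1983).

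The subject goes back to Efron (1969) and to Logan *et al.* (1973), who found the limits of $U_n$ under stable attraction and conjectured the converses. The converse for the normal limit is due to Giné, Götze and Mason (1997), after the symmetric case in Griffin and Mason (1991). Chistyakov and Götze (2004) proved that every proper limit law not concentrated on $\{-1,1\}$ comes from stable attraction, and Griffin (2002) characterized stochastic boundedness. Functional limit theorems in domains of attraction are in Csörgő, Szyszkowicz and Wang (2003) and Csörgő and Hu (2012). The normal converse has been extended to triangular arrays (Mason, 2005; Li *et al.*, 2026) and to Hotelling's statistic (Wang and Zhou, 2026).

All these converses start from a limit law. They do not cover, for instance, populations of St. Petersburg type, whose sums merge with a family of semistable laws without converging (Csörgő and Megyesi, 2002). Nor do they cover the centered examples of Giné, Götze and Mason in which $U_n$ is not even shift tight.

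Our proof starts from two ideas in the paper of Giné, Götze and Mason. One is to write negative powers of $V_n$ as Laplace integrals. The other, which Griffin and Mason (1991) credit to Erickson in the symmetric case, is to concentrate on the second and fourth moments. Related Laplace formulas have been combined with Tauberian theorems by Fuchs, Joffe and Teugels (2001) and Kevei and Mason (2013). The probabilistic form that we use (Lemma 2.3) is a version of the latent variable device of James, Lijoi and Prünster (2009).

Two further steps are needed. First, without stochastic boundedness, the moments of $U_n$ are not controlled by its weak limits. We show that certain *local* moments can nevertheless be recovered from these limits, by continuing a Cauchy transform around a curve (Lemma 3.2). Second, there is no regular variation, and the sample may spread over infinitely many widely separated orders of magnitude. We therefore use $\varphi(r)$, rather than $r$, as the variable. The truncated moments then satisfy a closed system of differential equations which survives passage to the limit, and three local moments determine its solution (Lemma 3.1).

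Section 2 describes all subsequential limits, Section 3 solves the inverse problem for them, and Section 4 contains the main theorems. The arguments use a range of sample sizes in an essential way. We do not decide whether a single non–normal limit of $T_n$ along one sparse subsequence determines the behavior of the sums along that subsequence.

Throughout, every population is assumed not to be almost surely zero, and $0/0=0$. The population is shown in the notation only when necessary. If $U_n=\pm\sqrt n$, then $T_n=\pm\infty$. The increasing maps that take $U_n$ to $T_n$ tend to the identity locally uniformly. Hence $T_n$ and $U_n$ have the same limit laws in $[-\infty,\infty]$, and we work with $U_n$.

## 2. Subsequential limits of self–normalized sums.

Fix $X$ and a number $N>0$, and let $q=\Pr\{X\ne0\}$. For $0\le u<Nq$ and bounded measurable $h$, put

$$r_u=r(u/N),\qquad L_uh=N\,\mathbf Eh(r_uX).$$

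Let $H_j(x)=2\int_0^xy^{j+1}e^{-y^2}dy$ for $j\ge-1$, so that $H_0(x)=1-e^{-x^2}$. Define

$$a_j(u)=L_u\big(x^je^{-x^2}\big)\quad(j\ge1),\qquad A_j(u)=L_uH_j\quad(j\ge-1),\qquad B=A_{-1}.\tag{2.1}$$

These functions are continuous, vanish at $0$, and are smooth for $u>0$. Integration by parts in the definition of $H_j$ gives

$$A_0(u)=u,\qquad A_j=\tfrac j2A_{j-2}-a_j\quad(j\ge1).\tag{2.2}$$

The derivative of $A_j$ with respect to $\log r_u$ is $2a_{j+2}$. The case $j=0$ gives $(\log r_u)'=1/(2a_2(u))$, where the prime denotes $d/du$. Therefore

$$a_2A_j'=a_{j+2}\quad(j\ge-1).\tag{2.3}$$

From $x^2e^{-x^2/2}\le1-e^{-x^2}$, $x^{2m}\le m!\,e^{x^2}$ and the Cauchy–Schwarz inequality we get

$$|a_j(u)|\le\sqrt{(j-2)!}\;u,\qquad a_j^2\le a_2a_{2j-2}\quad(j\ge2).\tag{2.4}$$

Define a measure $J(du,d\xi)$ on $[0,Nq)\times\mathbf R$ by

$$\int\Phi(u,\xi)\,dJ=\int_0^{Nq}L_u\big(\Phi(u,x)x^2e^{-x^2}\big)\frac{du}{a_2(u)}.\tag{2.5}$$

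Its first marginal is Lebesgue measure. Let $\mathcal H$ be the space of complex $C^2$ functions $h$ such that $h(0)=0$ and $e^{x^2}h'(x)$ grows at most polynomially. For $h\in\mathcal H$, the function $\tilde h(x)=(e^{x^2}h'(x)-h'(0))/(2x)$ is continuous and of polynomial growth, and

$$L_vh=\tfrac12h'(0)B(v)+\int_{u\le v}\tilde h(\xi)\,dJ.\tag{2.6}$$

Indeed, both sides vanish at $v=0$ and have derivative $L_v(xh'(x))/(2a_2(v))$. In particular, using (2.2),

$$\int_{u\le v}\xi^j\,dJ=A_j(v),\qquad A_{2j}(v)\le j!\,v\quad(j\ge0).\tag{2.7}$$

It follows that $|B(u)-2a_1(u)|=2|A_1(u)|\le2u$. The only quantities without a universal bound are thus $a_1$ and $B$, and the next lemma controls their oscillation.

**2.1. Lemma.** *Let $0<u<w<Nq$ and $\rho=r_u/r_w$. Then*

$$|a_1(u)-\rho a_1(w)|\le\sqrt{w(w-u)}.\tag{2.8}$$

*If moreover $\delta>0$, $w+\delta\le v<Nq$ and $K\ge\sup_{[0,v]}|a_1|$, then*

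$$|a_1(w)|\le K\sqrt{a_2(w)/\delta}+\sqrt{v\delta},\tag{2.9}$$

$$|a_1(u)-a_1(w)|\le\sqrt{v(w-u)}+K\sqrt{(w-u)/\delta}+\sqrt{v\delta}.\tag{2.10}$$

PROOF. The derivative of $a_1(u)/r_u=N\,\mathbf E(Xe^{-r_u^2X^2})$ is $-a_3/(r_ua_2)=-A_1'/r_u$. Hence

$$|a_1(u)-\rho a_1(w)|=\Big|\int_u^w\frac{r_u}{r_y}A_1'(y)\,dy\Big|\le\int_{(u,w]\times\mathbf R}|\xi|\,dJ\le\sqrt{(w-u)A_2(w)},$$

which gives (2.8).

As a function of $\lambda=r_u^2$, the variable $u$ is concave, and $\lambda\,du/d\lambda=a_2$. Therefore

$$(1-\rho^2)a_2(w)\le w-u\le\rho^{-2}a_2(u).$$

The second of these inequalities and (2.8), both applied to the pair $(w,w+\delta)$, give (2.9). The first shows that $1-\rho\le\min\{1,\sqrt{(w-u)/a_2(w)}\}$. Multiplying (2.9) by $1-\rho$ and adding (2.8), we obtain (2.10). □

We now let $X$ and $N$ vary. Call a sequence $(X^{(k)},N_k)$ *admissible* if $N_k\Pr\{X^{(k)}\ne0\}\to\infty$, and mark the corresponding objects by a superscript $(k)$. We say that it has *profile* $\mathcal P=(\tau,\omega,J,a_1)$, where $\tau\in[0,\infty]$ and $\omega\in\{-1,1\}$, if:

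i) $J^{(k)}\to J$ weakly on $[0,v]\times\mathbf R$ for every $v<\tau$;

ii) $a_1^{(k)}\to a_1$ uniformly on $[0,v]$ for every $v<\tau$;

iii) $a_1^{(k)}(u_k)\to\omega\infty$ whenever $u_k\to u\in(\tau,\infty)$.

Here $J$ and $a_1$ are considered only for $u<\tau$, and $\omega=1$ by convention if $\tau=\infty$.

**2.2. Lemma.** *Every admissible sequence has a subsequence with a profile. Along a sequence with a profile, $L_u^{(k)}h$ converges locally uniformly on $[0,\tau)$ for each $h\in\mathcal H$. Denote the limit by $L_uh$, and define $a_j$, $A_j$ and $B$ by (2.1). Then:*

*a) these functions are continuous, vanish at $0$, and satisfy (2.2), (2.4) and (2.7);*

*b) on the open set $\{a_2>0\}$, each $A_j$ is continuously differentiable and (2.3) holds;*

*c) at a zero of $a_2$, all the $a_j$ vanish.*

PROOF. By (2.7), the measures $J^{(k)}$ are tight on each strip $[0,v]\times\mathbf R$. Their first marginals are Lebesgue measure, so a diagonal subsequence converges on every strip. We may also assume that $a_1^{(k)}(u)$ converges in $[-\infty,\infty]$ for each rational $u>0$. Let $\tau$ be the infimum of the rationals at which the limit is infinite.

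For $u<w$ and either choice of sign, (2.8) shows that $\pm a_1^{(k)}(w)\ge\pm a_1^{(k)}(u)-w$ whenever the right side is nonnegative. This gives iii). It also shows that $\sup_{[0,v]}|a_1^{(k)}|\le|a_1^{(k)}(v)|+v$, which is bounded in $k$ for rational $v<\tau$. By (2.10), with $\delta$ chosen small first, the functions $a_1^{(k)}$ are equicontinuous on compact subintervals of $[0,\tau)$. So ii) holds along a further subsequence.

Now suppose that i)–iii) hold, and let $g$ be continuous and of polynomial growth. By (2.7), the functions $v\mapsto\int_{u\le v}g(\xi)\,dJ^{(k)}$ converge pointwise (uniform integrability) and are equicontinuous (Cauchy–Schwarz). They therefore converge locally uniformly. So does $B^{(k)}=2(A_1^{(k)}+a_1^{(k)})$ and, by (2.6), so does $L^{(k)}_uh$. Statement a) follows.

On compact subsets of $\{a_2>0\}$, the derivatives $a_{j+2}^{(k)}/a_2^{(k)}$ of $A_j^{(k)}$ converge uniformly, which gives b). For $j\ge2$, c) follows from (2.4). For $j=1$, let $k\to\infty$ and then $\delta\to0$ in (2.9). □

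The function $a_2$ of a profile may vanish on a large set. For example, it vanishes identically when $|X|$ has a slowly varying tail.

To connect profiles with self–normalized sums, let $R>0$ be independent of everything else, with $R^2$ standard exponential. Return for a moment to fixed $X$ and $N$. On $\{V_n>0\}$, set

$$\zeta_i=RX_i/V_n,\qquad\Lambda=N\varphi(R/V_n).$$

**2.3. Lemma.** *Let $\eta_2^u,\eta_3^u,\dots$ be i.i.d. with $\mathbf Eh(\eta_i^u)=L_u(he^{-x^2})/(N-u)$. If $\Phi(u;x_1,\dots,x_n)$ is bounded, measurable and symmetric in the $x_i$, then*

$$\mathbf E\big[\Phi(\Lambda;\zeta_1,\dots,\zeta_n);V_n>0\big]=\int\frac nN\Big(1-\frac uN\Big)^{n-1}\mathbf E\Phi(u;\xi,\eta_2^u,\dots,\eta_n^u)\,dJ.\tag{2.11}$$

PROOF. Given a sample with $V_n>0$, the variable $R/V_n$ has density $2rV_n^2e^{-r^2V_n^2}$. By symmetry, the left side of (2.11) equals

$$n\int_0^\infty\mathbf E\Big[\Phi(N\varphi(r);rX_1,\dots,rX_n)\,r^2X_1^2\prod_{i=1}^ne^{-r^2X_i^2}\Big]\frac{2\,dr}r.$$

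Substitute $r=r_u$. Then $2\,dr/r=du/a_2(u)$ and $\mathbf Ee^{-r^2X^2}=1-u/N$. □

We shall use the following limit theorem for exchangeable sums (Kallenberg, 2002, Theorems 16.21 and 16.23). Let $\chi_{k1},\dots,\chi_{kn_k}$ be exchangeable, with $n_k\to\infty$. Suppose that $(\sum_i\chi_{ki},\sum_i\chi_{ki}^2\delta_{\chi_{ki}})$ converges in law to $(\gamma,\kappa)$, finite measures carrying the weak topology. Write $\kappa=\sigma^2\delta_0+\sum_j\Delta_j^2\delta_{\Delta_j}$. Then the partial sum processes converge in law in $D[0,1]$ to

$$Z(y)=\gamma y+\sigma\mathbb B(y)+\sum_j\Delta_j\big(I(\upsilon_j\le y)-y\big).\tag{2.12}$$

Here the Brownian bridge $\mathbb B$, the uniform variables $\upsilon_j$ and the pair $(\gamma,\kappa)$ are independent. Note that $Z(1)=\gamma$. Also, the quadratic variation $[Z]$, taken as a limit in probability along dyadic partitions, equals $\kappa(\mathbf R)$.

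**2.4. Theorem.** *Let $(X^{(k)},N_k)$ have profile $\mathcal P$, and let $n_k/N_k\to t\in(0,\infty)$. Then $U_{n_k}(X^{(k)})$ and $W_{n_k}(X^{(k)})$ converge in law to limits $U^t$ and $W^t$ whose laws depend only on $\mathcal P$ and $t$, and $U^t$ has the law of $W^t(1)/[W^t]^{1/2}$. Moreover,*

$$\Pr\{|U^t|=\infty\}=\Pr\{U^t=\omega\infty\}=e^{-t\tau},\tag{2.13}$$

*and, for real $s$,*

$$\mathbf E\big[e^{isRU^t};|U^t|<\infty\big]=\int te^{is\xi-tz_s(u)}\,dJ,\tag{2.14}$$

*where*

$$z_s(u)=L_u\big(1-e^{isx-x^2}\big)=u-\sum_{j\ge1}\frac{(is)^j}{j!}a_j(u),\qquad\operatorname{Re}z_s(u)\ge u.\tag{2.15}$$

PROOF. The relations in (2.15) are clear before passing to the limit, and they persist by (2.4). We write $n$ and $N$ for $n_k$ and $N_k$. Since $\Pr\{V_n=0\}\to0$, this event may be ignored.

Put $P_j=\sum_{i\le n}\zeta_i^j$. Then $P_1=RU_n$, $P_2=R^2$ and $|P_j|\le R^j$ for $j\ge2$. By (2.11), the density of $\Lambda$ converges to $te^{-tu}$. In the representation (2.11), given $(u,\xi)$, the variable $P_1$ has mean

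$$\xi+\frac{n-1}{N-u}\,a_1^{(k)}(u)$$

and variance at most $(n-1)u/(N-u)$. Chebyshev's inequality and (2.7) now give two conclusions. First, $P_1$ is tight on $\{\Lambda\le v\}$ for each $v<\tau$. Second, by dominated convergence in $u$, $P_1\to\omega\infty$ in probability on $\{\Lambda>\tau\}$.

Let $Q(x)=\sum_{j\ge1}c_jx^j$ be a real polynomial. The function $h=1-e^{iQ(x)-x^2}$ belongs to $\mathcal H$. By Lemmas 2.2 and 2.3, for $v<\tau$,

$$\mathbf E\big[e^{i\sum c_jP_j};\Lambda\le v\big]=\int_{u\le v}\frac nN\,e^{iQ(\xi)}\Big(1-\frac{L_u^{(k)}h}N\Big)^{n-1}dJ^{(k)}\longrightarrow\int_{u\le v}te^{iQ(\xi)-tL_uh}\,dJ.\tag{2.16}$$

So the law of $(P_j)_{j\ge1}$ on the event $\{\Lambda\le v\}$ converges in $\mathbf R^{\mathbf N}$. The limit has mass $1-e^{-tv}$, is carried by $\{P_2>0\}$, and is determined by $\mathcal P$ and $t$.

Now put $\chi_i=X_i/(S_n^2+V_n^2)^{1/2}$ and

$$\theta_j=\sum_{i\le n}\chi_i^j=\frac{P_j}{(P_1^2+P_2)^{j/2}}.$$

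On $\{\Lambda>\tau\}$, the sequence $(\theta_j)$ tends to $(\omega,0,0,\dots)$ in probability. Since $\Pr\{v<\Lambda\le\tau\}\to e^{-tv}-e^{-t\tau}$, letting $v\uparrow\tau$ shows that $(\theta_j)$ converges in law to a limit determined by $\mathcal P$ and $t$. We have $\theta_1^2+\theta_2=1$ and $U_n=\theta_1/\theta_2^{1/2}$, so $U_n$ converges in law and (2.13) holds. By independence, $RU_n\to RU^t$ in law. Then (2.16) with $Q(x)=sx$ gives (2.14).

The random measure $\sum_i\chi_i^2\delta_{\chi_i}$ lives on $[-1,1]$ and has moments $\theta_2,\theta_3,\dots$. It therefore converges in law, jointly with $\theta_1$. So the partial sum processes of the $\chi_i$ converge to a process $Z$ of the form (2.12). Since $Z(1)^2+[Z]=1$, the path $Z$ is almost surely not zero. Hence $W_n$ converges in law to $W^t=Z/\|Z\|_\infty$. Finally, $W^t(1)/[W^t]^{1/2}=Z(1)/[Z]^{1/2}$ has the law of $U^t$. □

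## 3. Recovering the profile from the limit laws.

Given a profile with $\tau>0$, call $f$ a *test function* if it is smooth on $\mathbf R$ and has compact support in $(-\infty,\tau)$. It need not vanish at $0$. The *local moment* $M_j(f)$ is defined as $j!$ times the coefficient of $\lambda^j$ in the formal Taylor expansion of

$$\int e^{\lambda\xi}f\Big(u-\sum_{l\ge1}\frac{\lambda^l}{l!}a_l(u)\Big)dJ.\tag{3.1}$$

It is a finite linear combination of integrals of products of powers of $\xi$, of the $a_l$, and of one of $f,f',\dots,f^{(j)}$. Formally, (2.14) says that $M_j(te^{-tu})$ is the $j$th moment of $RU^t$. That moment need not exist, but $M_j(f)$ always does. We mark the objects attached to a second profile by a bar.

**3.1. Lemma.** *Consider two profiles with the same $\tau>0$.*

*i) If $M_j=\bar M_j$ for $j=1,2,4$, then $B=\bar B$ and $a_2=\bar a_2$.*

*ii) If $B=\bar B$ and $a_2=\bar a_2$, then $a_1=\bar a_1$ and $J=\bar J$.*

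PROOF. All integrals in $u$ are over $[0,\tau)$. By (2.7), the $A_j$ with $j\ge0$ are locally of bounded variation. Integrating by parts and using $A_1+a_1=B/2$ and $A_2+a_2=u$, we find

$$M_1(f)=\int(\xi f-a_1f')\,dJ=-\frac12\int Bf'\,du,$$

$$M_2(f)=\int\big(\xi^2f-(a_2+2\xi a_1)f'+a_1^2f''\big)dJ=\int f\,du+\int Df''\,du,$$

where $D(u)=a_1(u)^2+2\int_0^ua_1\,dA_1$. Every smooth function with compact support in $(0,\tau)$ coincides on $[0,\tau)$ with the first derivative of a test function, and also with the second derivative of one. Hence $B=\bar B$ and $D=\bar D$. By Lemma 2.2 b),

$$D'=2a_1(a_1+A_1)'=a_1B'=a_2(B')^2\quad\text{on }\{a_2>0\},\tag{3.2}$$

and likewise for the second profile.

Suppose that the open set $\{a_2>\bar a_2\}$ is not empty, and let $I$ be one of its component intervals. On $I$ we have $a_2>0$, so $B$ is continuously differentiable there. We claim that $B'=0$ on $I$.

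At a point of $I$ where $\bar a_2>0$, (3.2) gives $(a_2-\bar a_2)(B')^2=0$. Near a point of $I$ interior to $\{\bar a_2=0\}$, we have $\bar a_1=0$ by Lemma 2.2 c). So $D=\bar D$ is locally constant, and (3.2) again gives $B'=0$. Points of these two kinds are dense in $I$, which proves the claim.

By Lemma 2.2 b) and c), it follows that $a_1=0$ on $I$. Then $A_1=B/2$ is constant on $I$, and the same two statements give $a_3=0$ on $I$. For $f$ supported in $I$ we therefore have

$$M_4(f)=\int f\,dA_4-\int a_4f'\,du-6\int a_2f'\,dA_2+3\int a_2^2f''\,du.$$

Use $A_4=2A_2-a_4$ and $A_2=u-a_2$. The first two terms add up to $2\int f\,du+2\int a_2f'\,du$, and the last two add up to $-6\int a_2f'\,du$. Thus

$$M_4(f)=2\int f\,du-4\int a_2f'\,du.$$

The same reasoning applies to the second profile, so $a_2-\bar a_2$ is constant on $I$. But this difference is continuous and vanishes at the left endpoint of $I$, also when that endpoint is $0$. This is a contradiction. Interchanging the two profiles completes the proof of i).

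For ii), note that $a_{j+2}$ equals $a_2A_j'$ on $\{a_2>0\}$ and is zero elsewhere, and that $A_{j+2}=\frac{j+2}2A_j-a_{j+2}$. Starting from $A_{-1}=B$ and $A_0=u$, these rules determine all the $a_j$ and $A_j$. By (2.7), the measure $J([0,v]\times\cdot)$ has exponential moments, so it is determined by its moments $A_j(v)$. This holds for each $v<\tau$. □

The next lemma takes the place of convergence of moments. We cannot differentiate (2.14) in $s$, because $a_1(u)$ may grow uncontrollably as $u\uparrow\tau$. Instead we combine different values of $t$ so as to suppress that part of the integral.

**3.2. Lemma.** *If two profiles with the same $\tau>0$ give the same value to the right side of (2.14) for all real $s$ and all $t>0$, then $M_j=\bar M_j$ for $j\le4$.*

PROOF. Fix a test function $f$ and numbers $0<w<v<\tau$ such that $f$ vanishes on $[w,\infty)$. By (2.4) and (2.15), each derivative of $z_s(u)$ and $\bar z_s(u)$ with respect to $s$ is bounded for $|s|\le1$ and $u\le v$. Let $K\ge1$ bound the first derivatives. Take $0<\delta<1$ and real $s$ with $|s|\le\delta/(2K)$. Then, for all $u<\tau$, both $z_s(u)$ and $\bar z_s(u)$ lie in

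$$\Gamma=\{\operatorname{Re}z\ge0,\ |\operatorname{Im}z|\le\delta/2\}\cup\{\operatorname{Re}z\ge v\}.$$

The complement of $\Gamma$ is open and connected, and it contains the left half plane.

Multiply (2.14) by $e^{t\lambda}$, where $\operatorname{Re}\lambda<0$, and integrate over $t>0$. Since $\operatorname{Re}z_s(u)\ge u$, Fubini's theorem applies and gives

$$\int e^{is\xi}g(z_s(u))\,dJ=\int e^{is\xi}g(\bar z_s(u))\,d\bar J\tag{3.3}$$

for $g(z)=(z-\lambda)^{-2}$. For $\lambda$ in a compact set disjoint from $\Gamma$, we have $|z_s(u)-\lambda|\ge c(1+u)$ for some $c>0$, and likewise for $\bar z_s$. So both sides are holomorphic in $\lambda\notin\Gamma$, and (3.3) holds for all such $\lambda$.

We may differentiate in $\lambda$, and integrate in $\lambda$ along paths avoiding $\Gamma$. By partial fractions, (3.3) then holds for every rational function $g$ that has no pole in $\Gamma$ and is $O(|z|^{-2})$ at infinity.

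Let $k_\delta(z)=c_0\delta^5(z^2+\delta^2)^{-3}$, where the absolute constant $c_0$ makes $\int_{\mathbf R}k_\delta=1$, and put

$$f_\delta(z)=\int f(y)k_\delta(z-y)\,dy.$$

For $y\le w$, the poles $y\pm i\delta$ lie outside $\Gamma$. By Fubini's theorem, (3.3) holds for $g=f_\delta$.

We need two estimates, with constants independent of $\delta$. First, for $\operatorname{Re}z\ge v$,

$$|f_\delta(z)|\le C\delta^5(\operatorname{Re}z-w)^{-6}.\tag{3.4}$$

Second, in the strip $|\operatorname{Im}z|\le\delta/2$ we have $|(z-y)^2+\delta^2|\ge(\operatorname{Re}z-y)^2+\delta^2/4$. Hence, in this strip,

$$|f_\delta^{(m)}(z)|=\Big|\int f^{(m)}(y)k_\delta(z-y)\,dy\Big|\le C\|f^{(m)}\|_\infty.\tag{3.5}$$

Also, $f_\delta^{(m)}\to f^{(m)}$ uniformly on $\mathbf R$ as $\delta\to0$.

Now consider, for $|s|\le\delta/(2K)$,

$$G_\delta(s)=\int_{u\le v}e^{is\xi}f_\delta(z_s(u))\,dJ-\int_{u\le v}e^{is\xi}f_\delta(\bar z_s(u))\,d\bar J.$$

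By (3.3) and (3.4), $G_\delta=O(\delta^5)$ on this interval. By (3.5) and (2.7), its fifth derivative is bounded uniformly in $\delta$. So its Taylor polynomial of degree four at $0$ is also $O(\delta^5)$ on the interval. All norms on polynomials of degree at most four are equivalent, and rescaling the interval gives

$$G_\delta^{(j)}(0)=O(\delta^{5-j}),\qquad j\le4.$$

On the other hand, (2.15) and (3.1) show that $G_\delta^{(j)}(0)\to i^j\big(M_j(f)-\bar M_j(f)\big)$ as $\delta\to0$. □

**3.3. Theorem.** *If two profiles give the same law to $U^t$ for every $t>0$, then they coincide.*

PROOF. By (2.13), they have the same $\tau$ and $\omega$. If $\tau=0$, there is nothing more to prove. Otherwise apply (2.14), Lemma 3.2 and Lemma 3.1. □

## 4. Populations with asymptotically the same Student statistic.

We can now prove the main result.

**4.1. Theorem.** *For any two random variables $X$ and $Y$, neither almost surely zero, the following are equivalent:*

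*a) $T_n(X)$ and $T_n(Y)$ merge in $[-\infty,\infty]$.*

*b) $W_n(X)$ and $W_n(Y)$ merge in $D[0,1]$.*

*c) $\delta^{-1}\int_0^\delta|\pi_X(p)-\pi_Y(p)|\,dp\to0$ as $\delta\to0$.*

PROOF. We show that each statement is equivalent to the following one.

$(*)$ *Whenever $N_k\to\infty$ and both $(X,N_k)$ and $(Y,N_k)$ have profiles, these profiles coincide.*

By Lemma 2.2, every sequence $N_k\to\infty$ has a subsequence along which both profiles exist. Apply Theorem 2.4 along such subsequences of the integers, with $t=1$. It shows that the shapes are tight, that $(*)$ implies b), and that b) implies a). If a) holds, take $n_k=[tN_k]$ in Theorem 2.4. The two profiles give the same law to $U^t$ for every $t>0$, and Theorem 3.3 yields $(*)$.

For c), observe that by (1.3) and (2.1),

$$\alpha(u/N_k)=2a_2^{(k)}(u)/u,\qquad\beta(u/N_k)=B^{(k)}(u)/u.\tag{4.1}$$

So, along a sequence with a profile,

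$$\pi(u/N_k)\longrightarrow\begin{cases}\dfrac{(2a_2(u),B(u))}{u+|B(u)|},&0<u<\tau,\\[2mm](0,\omega),&u>\tau.\end{cases}$$

In the first case the second coordinate lies in $(-1,1)$. The limit function, even if known only almost everywhere, therefore determines $\tau$, $\omega$, $a_2$ and $B$. By Lemma 3.1 ii), it determines the profile. Since $\pi$ is bounded, the profiles of $(X,N_k)$ and $(Y,N_k)$ coincide if and only if

$$\int_0^K|\pi_X(u/N_k)-\pi_Y(u/N_k)|\,du\to0\quad\text{for every }K>0.$$

Taking $\delta=K/N_k$ and using subsequences, we see that $(*)$ and c) are equivalent. □

For stochastically bounded self–normalized sums, the averaging in c) is unnecessary and three moments suffice. Here we use Theorem 2.5 of Giné, Götze and Mason (1997): if $\{U_n\}$ is stochastically bounded, then $\sup_n\mathbf E\exp(\lambda U_n^2)<\infty$ for some $\lambda>0$.

**4.2. Theorem.** *Suppose that $\{U_n(Y)\}$ is stochastically bounded. Then the statements of Theorem 4.1 are also equivalent to each of the following:*

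*d) $\alpha_X(p)-\alpha_Y(p)\to0$ and $\beta_X(p)-\beta_Y(p)\to0$ as $p\to0$.*

*e) $\mathbf EU_n(X)^j-\mathbf EU_n(Y)^j\to0$ as $n\to\infty$, for $j=1,2,4$.*

PROOF. By (2.13), the self–normalized sums of a population are stochastically bounded exactly when all its profiles have $\tau=\infty$. By (4.1), this happens exactly when $\beta$ is bounded near $0$. (This is a smooth counterpart of the criterion of Griffin, 2002.)

If $(*)$ holds, take $N_k=1/p_k$ and $u=1$ in (4.1) to get d). Conversely, d) implies c). If a) holds, both sequences of self–normalized sums are stochastically bounded. All their powers are then uniformly integrable, by the theorem just quoted, and e) follows.

Assume e). The second moments of $U_n(X)$ are then bounded, so both sequences are again stochastically bounded. Consider profiles of $X$ and $Y$ along the same sequence $N_k$. Both have $\tau=\infty$. By uniform integrability, they give the same value to $\mathbf E(U^t)^j$ for $j=1,2,4$ and all $t>0$.

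Since $\beta$ is bounded near $0$, each profile satisfies $|a_1(u)|\le Cu$ for all $u>0$. By (2.4), the series in (2.15) then satisfies $|z_s(u)-u|\le u/2$ for all $u$ and all complex $s$ in a neighborhood of $0$. By (2.7), $\int_{u\le v}e^{|\xi|}dJ\le Cv$. So we may differentiate (2.14) under the integral sign, obtaining

$$\mathbf ER^j\;\mathbf E(U^t)^j=M_j\big(u\mapsto te^{-tu}\big).$$

The same bounds show that $M_j$ is a tempered distribution supported in $[0,\infty)$. Such a distribution is determined by its Laplace transform. Hence $M_j=\bar M_j$ for $j=1,2,4$, and Lemma 3.1 gives $(*)$. □

The first moment cannot be omitted in e), as one sees from a positive stable variable and its negative. The fourth cannot be omitted either, as one sees from the standard normal and Cauchy laws.

We turn to normalization by constants. A sequence of real random variables is *stochastically compact* if it is tight and all its subsequential limit laws are nondegenerate.

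We use the classical convergence criterion in the following form (see Kallenberg, 2002, Chapter 15). Let $n_k\to\infty$. A limit in law of $S_{n_k}/b_k$ is infinitely divisible. If $Z$ is infinitely divisible with characteristics $(\gamma,\sigma^2,\nu)$, then $S_{n_k}/b_k\to Z$ in law if and only if

$$n_k\mathbf Eh(X/b_k)\to\mathcal Ah:=\gamma h'(0)+\frac{\sigma^2}2h''(0)+\int\big(h(x)-h'(0)xI(|x|\le1)\big)\nu(dx)\tag{4.2}$$

for all bounded $C^2$ functions $h$ with $h(0)=0$. It is enough to check those $h$ whose derivative has compact support, and these belong to $\mathcal H$.

**4.3. Theorem.** *i) Suppose that $T_n(X)$ and $T_n(Y)$ merge. If $n_k\to\infty$, $b_k>0$ and $S_{n_k}(Y)/b_k$ converges in law to a nondegenerate $Z$, then $S_{n_k}(X)/c_k\to Z$ in law for some constants $c_k>0$.*

*ii) Suppose that $S_n(Y)/b_n$ is stochastically compact, where $b_n>0$. Then $T_n(X)$ and $T_n(Y)$ merge if and only if there are constants $c_n>0$ such that $S_n(X)/c_n$ is tight and merges with $S_n(Y)/b_n$.*

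PROOF. i) By (4.2),

$$u_k:=n_k\varphi_Y(1/b_k)\to u:=\mathcal A(1-e^{-x^2}),\qquad w_k:=n_k\varphi_Y(2/b_k)\to w:=\mathcal A(1-e^{-4x^2}).$$

Since $Z$ is nondegenerate, $0<u<w$. For large $k$, define $c_k$ by

$$\varphi_X(1/c_k)=\varphi_Y(1/b_k).\tag{4.3}$$

Take any subsequence along which $(X,n_k)$ and $(Y,n_k)$ have profiles. These coincide by $(*)$. For the population $Y$, the numbers $B^{(k)}(w_k)=n_k\mathbf EH_{-1}(2Y/b_k)$ are bounded, so $\tau\ge w>u$. For $h\in\mathcal H$, both $n_k\mathbf Eh(X/c_k)$ and $n_k\mathbf Eh(Y/b_k)$ are of the form $L_{u_k}^{(k)}h$. By Lemma 2.2, both tend to $L_uh$, which must be $\mathcal Ah$. Thus $X/c_k$ satisfies (4.2).

ii) The 'only if' part follows from i), because the choice (4.3) does not depend on the subsequence.

For the 'if' part, take any subsequence $n_k$ along which both normed sums converge to $Z$. Apply (4.2) to $h=1-e^{isx-\lambda x^2}$, with $\lambda\ge0$. This shows that the normed pairs $(S_{n_k},V_{n_k}^2)$ of the two populations have the same limit $(Z,V^2)$, and that

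$$\mathbf Ee^{-\lambda V^2}=\exp\Big\{-\lambda\sigma^2-\int(1-e^{-\lambda x^2})\,\nu(dx)\Big\}.$$

It remains to show that $V>0$ almost surely, for then both self–normalized sums converge in law to $Z/V$.

If this fails, then $\sigma=0$ and $\nu$ is finite. For each $m$, the sums $S_{[n_k/m]}(Y)/b_{n_k}$ then converge to a nondegenerate law with an atom of mass at least $e^{-\nu(\mathbf R)/m}$. By convergence of types, $S_n(Y)/b_n$ has a subsequential limit with an atom of the same mass. The set of these limits is compact, so letting $m\to\infty$ we find a degenerate one. This contradicts stochastic compactness. □

For a standard normal $Y$, part ii) is the main theorem of Giné, Götze and Mason. It applies equally to populations whose sums do not converge, such as the symmetric St. Petersburg law $\Pr\{Y=2^k\}=\Pr\{Y=-2^k\}=2^{-k-1}$, $k\ge1$, with $b_n=n$.

Since the population was allowed to vary in Sections 2 and 3, the implication from a) to b) holds uniformly. Let $d$ denote the Prokhorov distance between laws, for fixed metrics on $[-\infty,\infty]$ and on $D[0,1]$ inducing their topologies.

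**4.4. Corollary.** *For every $\varepsilon>0$ there is $K<\infty$ with the following property. Suppose that $\Pr\{X\ne0\}$ and $\Pr\{Y\ne0\}$ are at least $K/n$, and that $d(T_m(X),T_m(Y))\le1/K$ for all $m\ge2$ in $[n/K,Kn]$. Then $d(W_n(X),W_n(Y))\le\varepsilon$.*

PROOF. Otherwise, choose a counterexample $(X^{(k)},Y^{(k)},n_k)$ for each $K=k$. The sequences $(X^{(k)},n_k)$ and $(Y^{(k)},n_k)$ are admissible, and along a subsequence both have profiles. These give the same law to each $U^t$, so they coincide by Theorem 3.3. By Theorem 2.4, the two shapes have the same limit, a contradiction. □

**4.5. Corollary.** *If $\mathbf EU_n(X)^j=\mathbf EU_n(Y)^j$ for $j=1,2,4$ and all sufficiently large $n$, then $Y$ has the law of $cX$ for some $c>0$.*

PROOF. Use the objects of Section 2 with $N=1$, without passing to a limit. Each $a_j$ is now bounded, and (3.1) defines a distribution $M_j$ of order at most $j$ supported in $[0,1]$. Lemma 2.3 gives

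$$\mathbf E\big[e^{isRU_n};V_n>0\big]=\int e^{is\xi}\,n(1-z_s(u))^{n-1}dJ.$$

Differentiating at $s=0$, we get $\mathbf ER^j\,\mathbf EU_n^j=M_j(n(1-u)^{n-1})$ for $j\ge1$.

So, for $j=1,2,4$ and some $m$, the difference $M_j-\bar M_j$ annihilates $(1-u)^mQ(u)$ for every polynomial $Q$. Polynomials are dense in $C^4[0,1]$. Hence the difference annihilates every smooth function that vanishes near $1$.

The proof of Lemma 3.1 uses only properties a)–c) of Lemma 2.2, and these hold here with $\tau=\min(\Pr\{X\ne0\},\Pr\{Y\ne0\})$. So the two populations have the same $a_1$ and $a_2$ on $(0,\tau)$. Since $(\log r_u)'=1/(2a_2)$, we have $r_X(u)=c\,r_Y(u)$ there, for some $c>0$. Consequently, for all small $\lambda>0$,

$$\mathbf Ee^{-\lambda Y^2}=\mathbf Ee^{-\lambda(cX)^2},\qquad\mathbf E\big(Ye^{-\lambda Y^2}\big)=\mathbf E\big(cXe^{-\lambda(cX)^2}\big).$$

By uniqueness of Laplace transforms, the laws of $Y$ and $cX$ have the same even part and the same odd part. □

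**4.6. Remark.** *The convergent case.* Theorem 3.3 also gives a short proof of the converse theorem of Chistyakov and Götze (2004). Suppose that $U_n$ converges in law to a finite $U$. Then $U^t$ has the law of $U$ for every $t$ and every profile of $X$. So $X$ has just one profile, and $\tau=\infty$.

Replacing $N_k$ by $cN_k$ changes $a_2(u)$ into $c\,a_2(u/c)$. Uniqueness of the profile therefore forces $a_2(u)=\alpha u/2$ for a constant $\alpha\in[0,2]$. By (4.1), $\alpha(p)\to\alpha$ as $p\to0$.

If $\alpha=0$, all the $a_j$ vanish, so $z_s(u)=u$, $A_2(u)=u$ and $A_4(u)=2u$. Then (2.14) gives $\mathbf EU^2=\mathbf EU^4=1$, that is, $|U|=1$ almost surely.

If $\alpha>0$, the identity $r\varphi'(r)/\varphi(r)=\alpha(\varphi(r))$ shows that $\varphi$ is regularly varying at $0$ with index $\alpha$. With $b_n=1/r(1/n)$, we have $n\mathbf Eh(X/b_n)\to L_1h$ for all $h\in\mathcal H$, and

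$$\limsup_n\,n\Pr\{|X|>Kb_n\}\le\frac{K^{-\alpha}}{1-e^{-1}}\qquad(K>0).$$

So the probability measures $nH_0(x)\Pr\{X/b_n\in dx\}$ converge weakly, and the truncated means $n\mathbf EH_{-1}(X/b_n)$ converge. This is (4.2) for a nondegenerate law. Thus $S_n/b_n$ converges without centering, and its limit is necessarily strictly stable.
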